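\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist{nosep}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}

\title{\large\textbf{Counting Lone Wolves and Lattices in Bayesian Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In one-to-one matching with transfers and privately informed workers, the Lone Wolf and lattice properties can fail even when the type profile and the firms' information are held fixed. I ask how large the failure can be. Let $R(k)$ be the number of maximal unbalanced families of subsets of a $k$-element set, so that $R(2)=2$, $R(3)=6$ and $R(4)=32$. Suppose that, given what firms commonly know, types are independent and worker $i$ has $k_i$ possible types. For arbitrary worker values and generic firm values, at most $\sum_i R(k_i)$ agents are matched in one Bayesian stable outcome and unmatched in another, and the stable outcomes form at most $\prod_i R(k_i)$ lattices. Only workers whose comparison of firms depends on their type enter the sum and the product. Both bounds are attained when every $k_i\le3$. For $k_i\ge7$ and a suitable prior they are attained with $R(k_i-5)$ in place of $R(k_i)$, so the worst case for one worker with $k$ types is $2^{k^2-k\log_2k+O(k)}$. Correlation multiplies a worker's term by at most a factor linear in the number of workers correlated with him. Without transfers and with strict preferences, the sum bounds the same count and the product bounds the number of sets of unmatched agents. There, under independence, both are attained for all $k_i\ge2$.

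\medskip
\noindent\textsc{Keywords.} Bayesian stability, adverse selection, Lone Wolf, lattice, unbalanced families.

\noindent\textsc{JEL classification.} C78, D82, D83.
\end{abstract}

\section{Introduction}

How badly can the Lone Wolf Theorem fail? In a marriage market with strict preferences, all stable matchings leave the same agents single (McVitie and Wilson, 1970; Roth, 1986), and they form a lattice (Knuth, 1976). The assignment game has a lattice of stable payoffs and, generically, a single stable matching (Shapley and Shubik, 1971).

Li (2026) shows that private information upsets both conclusions, even within a \emph{stratum}: the set of Bayesian stable outcomes at one type profile and one information structure. In Li's example a worker with two types can be stably employed by either of two firms, because each firm's cheapest offer would attract the type it does not want. Li then finds restrictions on values that exclude the example.

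This paper leaves workers' values unrestricted and measures the damage. Call an agent an \emph{exception} if he is matched in one outcome of a stratum and unmatched in another. Could a third firm be added to Li's example? Could a few privately informed workers put a large part of the market in doubt? One might expect so. A change of employer sets off a chain of reassignments, and $r$ workers with two possible employers each can start these chains in $2^r$ ways.

The first main result is that, for generic firm values, the number of exceptions is bounded by the amount of private information alone. Suppose that types are independent given the firms' common knowledge. Each worker with $k$ possible types then contributes at most $R(k)$ exceptions, where
\[
R(2)=2,\quad R(3)=6,\quad R(4)=32,\quad R(5)=370,\quad\dots
\]
counts the maximal unbalanced families on $k$ points. A worker whose comparison of firms does not depend on his type contributes nothing. Contributions add. Thus $r$ workers with two types create at most $2r$ exceptions, however large the rest of the market is and whatever the firms know privately.

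The second result concerns the order structure. Under the same assumptions, the number of stable matchings is at most the product of the numbers $R(k)$, and the outcomes that share a matching form a lattice. Both results extend to arbitrary correlation, with one extra factor per worker.

The numbers $R(k)$ arise as follows. An offer splits a worker's types into those who accept and those who decline, and the firm making it regards one side of the split as good news. I call the list of its judgments, over all splits, its \emph{verdict}. There are $R(k)$ possible verdicts. Two firms can each be shielded from the other by adverse selection only if their verdicts differ. So, for the purpose of counting, a worker behaves like $R(k)$ ordinary workers, one for each verdict.

This argument looks wasteful, since all these firms must be shielded from one another by a single set of preferences. The third result shows that little is wasted. With transfers, the bounds are attained for two and three types. For $k\ge7$ types, $R(k-5)$ is attained under a suitable prior, and its logarithm agrees with that of $R(k)$ up to $O(k)$. Without transfers and with strict preferences, $R(k)$ is the exact answer for every $k$. In that model one worker with seven types can have $1{,}066{,}044$ stable employers, each idle whenever another employs him, and no more.

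Section~\ref{sec:model} sets up the model. Section~\ref{sec:example} gives an example and introduces verdicts. Section~\ref{sec:bounds} states the upper bounds and Section~\ref{sec:sharp} the lower bounds. Section~\ref{sec:ntu} removes transfers, and Section~\ref{sec:end} lists what remains open. All proofs are in the appendix.

\paragraph{Related literature.}
Stability under incomplete information is studied by Liu, Mailath, Postlewaite and Samuelson (2014). The Bayesian version used here is due to Liu (2020) and Chen and Hu (2024). The closest paper is Li (2026), who proves generic Lone Wolf and lattice theorems under additive separability of workers' values, and under comonotonicity with posterior independence. Li's generic conclusions under separability are the case of Theorems~\ref{thm:wolves} and~\ref{thm:lattices} in which the sum and the product are empty. The results under comonotonicity are complementary to mine. Lemma~\ref{lem:compare} adapts Li's rehiring and pairwise-opposition arguments. Li credits the comparison within a stratum, and the model without transfers, to Hu (2026), and reports a belief-free treatment of the Lone Wolf property by Peralta (2025). I know these two papers through Li's account. I am not aware of an earlier bound on the size of the failure.

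Under complete information and without transfers, the largest number of stable matchings is exponential in the size of the market; see Karlin, Oveis Gharan and Weber (2018) and Kawarabayashi, Wada and Yoneda (2026). The bounds here do not involve market size. Unbalanced families are the opposite of the balanced collections of Shapley (1967), and I use the estimates of their number by Billera et al.\ (2012) and Gutekunst, M\'esz\'aros and Petersen (2021). Three devices are borrowed. Letting each agent point to a favorite stable partner comes from Conway's lattice argument (Knuth, 1976). The random marking of firms is modeled on probabilistic proofs of the set-pair inequality of Bollob\'as (1965). Lexicographic preferences over a common list of issues are familiar in voting theory (Taylor, 1970).

\section{The matching market}\label{sec:model}

The model is that of Li (2026). There are finite sets $I$ of workers and $J$ of firms. Worker $i$ knows his type $t_i$, which lies in a finite set $T_i$. The prior $\beta$ on $T=\prod_iT_i$ has full support. If $i$ works for $j$ at wage $p_i$, he gets $a_{ij}(t_i)+p_i$ and the firm gets $b_{ij}(t_i)-p_i$. Firm $j$'s information is a partition $\Pi_j$ of $T$. A firm is \emph{uninformed} if its partition is trivial.

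\subsection{Bayesian stability}

An \emph{outcome} $(\mu,p)$ is a one-to-one matching together with wages. I write $\mu(i)=0$ or $\mu(j)=0$ for an unmatched agent, set $a_{i0}=b_{0j}=p_0=0$, and give unmatched workers the wage zero. Type $s$ of worker $i$ has payoff $u_i(s):=a_{i\mu(i)}(s)+p_i$.

The outcome is \emph{individually rational at} $t'\in T$ if $u_i(t_i')\ge0$ for all $i$ and $\E[b_{\mu(j)j}\mid\Pi_j(t')]\ge p_{\mu(j)}$ for all $j$. An offer $q$ to worker $i$ from a firm $j\ne\mu(i)$ is accepted on the event
\[
D:=\{t''\in T:\ a_{ij}(t_i'')+q>u_i(t_i'')\}.
\]
It \emph{blocks at} $t'$ if $t'\in D$ and
\[
\E[b_{ij}\mid\Pi_j(t')\cap D]-q>\E[b_{\mu(j)j}\mid\Pi_j(t')\cap D]-p_{\mu(j)}.
\]

Fix the true profile $t$ and the partitions $\Pi$. Let $K$ be the cell containing $t$ of the finest common coarsening of the $\Pi_j$. This event is what firms commonly know.

\begin{definition}
The \textbf{stratum} $S^B(t,\Pi)$ is the set of outcomes that are individually rational and not blocked at every $t'\in K$. A matching is \textbf{stable} if it is part of such an outcome.
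\end{definition}

From now on all probabilities and expectations are conditional on $K$.

\subsection{Exceptions, lattices and private information}

\begin{definition}
An agent is an \textbf{exception} if he is matched in one stable matching and unmatched in another. A subset of the stratum is a \textbf{lattice} if any two of its outcomes have a join and a meet in it. A \emph{join} gives every worker the higher and every firm the lower of the two payoffs at $t$, and a \emph{meet} does the reverse.
\end{definition}

Li's matched-set Lone Wolf property says that there are no exceptions. Li's lattice property says that the whole stratum is a lattice.

Three statistics describe the private information in a stratum.
\begin{itemize}
\item $K_i$ is the set of types of worker $i$ that occur in $K$, and $k_i:=|K_i|$.
\item Worker $i$ is \emph{separable} if $a_{ij}-a_{i\ell}$ is constant on $K_i$ for all firms $j,\ell$. The set of all other workers is $I^*$. A worker with $k_i=1$ is separable.
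\item Two distinct workers are \emph{linked} if their types are not independent given $K$. The number of workers linked to $i$ is $d_i$.
\end{itemize}

\section{One worker with six employers}\label{sec:example}

Li's example has two types and two stable employers. One more type allows four more employers.

\begin{example}\label{ex:six}
A single worker has three equally likely types. There are six uninformed firms, with the following values at the three types.
\[
\begin{array}{c|c|c||c|c|c}
j&a_j&b_j&j&a_j&b_j\\ \hline
A&(1,4,4)&(8,-4,-4)&D&(5,2,2)&(-8,4,4)\\
B&(4,1,4)&(-4,8,-4)&E&(2,5,2)&(4,-8,4)\\
C&(4,4,1)&(-4,-4,8)&F&(2,2,5)&(4,4,-8)
\end{array}
\]
\end{example}

\begin{proposition}\label{prop:six}
In Example~\ref{ex:six}, the stratum contains every outcome in which one of the six firms employs the worker at a wage in $[-1,0]$.
\end{proposition}

Each firm in the example has its own view of which sets of types are good news, and the types it likes are those who least enjoy working for it. The next definition records such views.

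\begin{definition}
Let $X$ be a finite set. Take $x\in\R^X$ such that the sum $x(U):=\sum_{s\in U}x(s)$ is zero for $U=X$ and nonzero for every nonempty proper subset $U$. The family $\{U\subseteq X:\ x(U)>0\}$ is a \textbf{verdict} on $X$. The number of verdicts on a set of size $k$ is $R(k)$.
\end{definition}

A verdict contains exactly one side of every split of $X$ into two nonempty parts. For $k\ge2$, verdicts are the maximal unbalanced families, or equivalently the chambers of the resonance arrangement. Billera et al.\ (2012, Proposition~1.1) list the values
\[
\begin{array}{c|cccccc}
k&2&3&4&5&6&7\\ \hline
R(k)&2&6&32&370&11{,}292&1{,}066{,}044.
\end{array}
\]
Let $\tau_n$ be the number of linear threshold functions of $n$ Boolean variables. Gutekunst et al.\ (2021, Theorem~1) show that $k2^{-k}\tau_{k-1}<R(k)<\tau_{k-1}/2$ for $k\ge3$. Kahn, Koml\'os and Szemer\'edi (1995, Section~4) show that $\log_2\tau_n=n^2-n\log_2n+O(n)$. Hence
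\begin{equation}\label{eq:growth}
\log_2R(k)=k^2-k\log_2k+O(k).
\end{equation}

Every firm holds a verdict on every worker. Given $i$ and $j$, put $x(s):=\Pr(t_i=s)\,(b_{ij}(s)-\E[b_{ij}])$ for $s\in K_i$. These numbers sum to zero. Perturb them slightly, keeping the total at zero, so that all sums over nonempty proper subsets become nonzero and negative sums stay negative. This gives a verdict $V_{ij}$ on $K_i$ with
\begin{equation}\label{eq:verdict}
\E[b_{ij}\mid t_i\in U]\ge\E[b_{ij}]\qquad\text{for all }U\in V_{ij}.
\end{equation}
Fix one such verdict for each pair.

\section{Bounding the failure}\label{sec:bounds}

\subsection{Comparing two outcomes}

For a given matching, stability is a finite system of inequalities in wages.

\begin{lemma}[Wage inequalities]\label{lem:wages}
An outcome $(\mu,p)$ lies in the stratum if and only if
\begin{align}
a_{i\mu(i)}(s)+p_i&\ge0,\label{eq:irw}\\
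\E[b_{\mu(j)j}\mid C]-p_{\mu(j)}&\ge0,\label{eq:irf}\\
p_i-p_{\mu(j)}&\ge\E[b_{ij}-b_{\mu(j)j}\mid C\cap L_y]-y.\label{eq:nb}
\end{align}
Here \eqref{eq:irw} ranges over matched workers $i$ and types $s\in K_i$, and \eqref{eq:irf} over matched firms $j$ and cells $C\subseteq K$ of $\Pi_j$. Inequality \eqref{eq:nb} ranges over workers $i$, firms $j\ne\mu(i)$, values $y$ taken on $K_i$ by $\delta:=a_{i\mu(i)}-a_{ij}$, and cells $C$ of $\Pi_j$ that meet $L_y:=\{t'\in K:\delta(t'_i)\le y\}$.
\end{lemma}

Call an outcome \emph{strict} if all these inequalities are strict. Call the firm values $b$ \emph{generic} if every stable matching is part of a strict outcome.

\begin{lemma}[Genericity]\label{lem:generic}
Fix $a$, $\beta$, $t$ and $\Pi$. All firm values outside a finite union of affine hyperplanes are generic.
\end{lemma}

Firm $j$'s \emph{average profit} is $v_j:=\E[b_{\mu(j)j}]-p_{\mu(j)}$. In a strict outcome it is positive if $j$ is matched and zero otherwise. Given two outcomes $(\mu,p)$ and $(\hat\mu,\hat p)$, write $\Delta_j:=v_j-\hat v_j$.

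\begin{lemma}[Comparison]\label{lem:compare}
Let $(\mu,p)$ and $(\hat\mu,\hat p)$ be strict outcomes, and suppose that $\mu(i)=j\in J$ and $\hat\mu(i)\ne j$.
\begin{enumerate}[label=(\roman*)]
\item If $u_i\ge\hat u_i$ on $K_i$, then $\Delta_j<0$. This applies in particular when $\hat\mu(i)=0$.
\item Let $\hat\mu(i)=\ell\in J$. Suppose that $i$ is separable, or that $V_{ij}=V_{i\ell}$ and neither $\hat\mu(j)$ nor $\mu(\ell)$ is a worker linked to $i$. Then $\Delta_j<\Delta_\ell$.
\end{enumerate}
\end{lemma}

For part (ii), let each of the two firms try to win the worker back, one raising its old wage and the other lowering it by the same amount. The two offers attract complementary sets of types. If the firms hold the same verdict, one of these sets is not bad news for the firm that attracts it.

\subsection{The number of exceptions}

\begin{theorem}[Lone wolves]\label{thm:wolves}
For any worker values, prior and information structure, and for generic firm values, the number of exceptions is at most
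\[
\sum_{i\in I^*}(2d_i+1)\,R(k_i).
\]
If types are pairwise independent given $K$, the bound is $\sum_{i\in I^*}R(k_i)$.
\end{theorem}

The proof looks at all stable matchings at once. Each firm that is ever matched points to its worker in its most profitable outcome. By Lemma~\ref{lem:compare}, that worker is never unemployed, and only boundedly many firms can point to him. In the other direction, each separable worker who is ever matched points to his favorite employer. These employers are distinct and never idle. Comparing the two counts gives the theorem.

\begin{remark}\label{rem:generic}
Genericity cannot be dropped, even if one counts only exceptions who sometimes earn a positive payoff. In Example~\ref{ex:six}, replace firm $A$ by $m$ copies. Add $m-1$ workers of known type, with $a=b=1$ at the copies and very negative values elsewhere. By Lemma~\ref{lem:wages}, the following outcomes are stable. In the first, the original worker joins a copy at wage $-1$ and the new workers fill the other copies at wage $0$, so every copy earns $1$. In the others, he joins $B$ at wage $0$, the new workers are paid $1$, and any one copy is idle. All $m$ copies are exceptions.
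\end{remark}

\subsection{The number of lattices}

\begin{theorem}[Lattices]\label{thm:lattices}
Take any worker values, prior and information structure.
\begin{enumerate}[label=(\roman*)]
\item The outcomes of the stratum that share a given stable matching form a lattice. One of them is best for all workers, and one is best for all firms.
\item For generic firm values, the number of stable matchings is at most
\[
\prod_{i\in I^*}(4d_i+1)\,R(k_i).
\]
If types are pairwise independent given $K$, the bound is $\prod_{i\in I^*}R(k_i)$.
\end{enumerate}
\end{theorem}

Under independence, the proof shows that a stable matching is determined by the verdicts that the workers in $I^*$ receive from their own employers. For generic values, then, no third employer can be added to Li's example, and no seventh to Example~\ref{ex:six}.

\section{Attaining the bounds}\label{sec:sharp}

To attain the bounds one needs a firm for every verdict, and preferences under which the types who prefer one firm to another are always bad news for the firm they prefer. Such preferences exist.

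\begin{lemma}[All verdicts at once]\label{lem:lex}
Let $|X|\ge2$. There are linear orders $\succ_s$, $s\in X$, on the set of verdicts on $X$ such that, for all distinct verdicts $V$ and $V'$,
\[
\{s\in X:\ V\succ_sV'\}\in V'\setminus V.
\]
\end{lemma}

Without transfers this lemma is all that is needed. With transfers a firm can vary its wage and so reach other sets of types. Five additional types suffice to make every such offer unprofitable.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $k_1,\dots,k_r\ge2$. For each $i$, let $N_i$ be $2^{k_i}-2$ or, if $k_i\ge7$, either this number or $R(k_i-5)$. There is a market with uninformed firms and $r$ workers, whose types are independent and take $k_1,\dots,k_r$ values, in which the following hold on a nonempty open set of firm values:
\begin{enumerate}[label=(\roman*)]
\item there are at least $\sum_iN_i$ exceptions;
\item there are at least $\prod_iN_i$ stable matchings, and the stratum is not a union of fewer than $\prod_iN_i$ lattices.
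\end{enumerate}
When $N_i=2^{k_i}-2$, worker $i$'s type may have any full-support distribution.
\end{theorem}

Since $2^k-2=R(k)$ for $k=2,3$, the three theorems and \eqref{eq:growth} give the following.

\begin{corollary}\label{cor:worst}
Consider all markets with generic firm values in which types are independent given $K$ and $I^*$ consists of $r\ge1$ workers with $k_i=k$.
\begin{enumerate}[label=(\roman*)]
\item The largest number of exceptions is $2r$ for $k=2$, is $6r$ for $k=3$, and is $r\,2^{k^2-k\log_2k+O(k)}$ in general.
\item The largest number of stable matchings is $2^r$ for $k=2$, is $6^r$ for $k=3$, and is $2^{r(k^2-k\log_2k+O(k))}$ in general. The same holds for the number of lattices needed to cover the stratum.
\end{enumerate}
The constants in $O(k)$ do not depend on $r$.
\end{corollary}

\section{Markets without transfers}\label{sec:ntu}

Now fix all wages and offers at zero in the definitions of Section~\ref{sec:model}. This is the model of Hu (2026), as stated in Li (2026, Section~6). As there, preferences are \emph{strict}. No type of any worker is indifferent between two options, and no firm is indifferent between two options conditional on any nonempty event. Being unmatched counts as an option. In this section a worker is called separable if all his types in $K_i$ rank the firms in the same order, and $I^*$ is the set of other workers.

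Without transfers there can be many stable matchings even under complete information, so I count sets of unmatched agents instead.

\begin{theorem}[Without transfers]\label{thm:ntu}
Suppose that preferences are strict.
\begin{enumerate}[label=(\roman*)]
\item There are at most $\sum_{i\in I^*}(2d_i+1)R(k_i)$ exceptions. The stable matchings have at most $\prod_{i\in I^*}(4d_i+1)R(k_i)$ different sets of unmatched agents.
\item For all $k_1,\dots,k_r\ge2$ and every independent full-support prior on type sets of these sizes, there is a market with uninformed firms that has exactly $\sum_iR(k_i)$ exceptions and exactly $\prod_iR(k_i)$ sets of unmatched agents.
\end{enumerate}
\end{theorem}

In this model the dependence on $d_i$ is also real. With two types per worker, the number of exceptions is at most linear in the number of privately informed workers under independence. Under correlation it can be quadratic.

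\begin{proposition}[Correlated types]\label{prop:corr}
For every $m\ge2$ there is a market without transfers and with strict preferences in which $2m$ workers have two types, all other workers have one, and there are at least $m^2$ exceptions. This is more than one eighth of the bound on exceptions in Theorem~\ref{thm:ntu}(i) for that market.
\end{proposition}

\section{Concluding remarks}\label{sec:end}

For generic firm values, adverse selection can overturn the Lone Wolf property only for a bounded number of agents, and it can break a stratum into only a bounded number of lattices. Under independence the relevant measure of a worker's private information is the number of verdicts that firms can hold about him. Three questions are left unanswered.

\paragraph{The exact value with transfers.} For one worker with $k\ge4$ types I have not determined the worst case exactly. It is at least $2^k-2$, at least $R(k-5)$ when $k\ge7$, and at most $R(k)$.

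\paragraph{Equally likely types.} The construction that attains $R(k-5)$ uses rare types with extreme values. With transfers and a uniform prior, my lower bound is only $2^k-2$. Without transfers the prior makes no difference, by Theorem~\ref{thm:ntu}(ii).

\paragraph{Correlation with transfers.} Proposition~\ref{prop:corr} concerns the model without transfers. I do not know whether the factor $2d_i+1$ has the right order when wages are flexible, or whether $4d_i+1$ has the right order in either model.

\appendix
\section{Proofs}

\subsection{Proof for Section~\ref{sec:example}}

\begin{proof}[Proof of Proposition~\ref{prop:six}]
I use Lemma~\ref{lem:wages}, which is proved below. Every $a_j$ is at least $1$ and every $b_j$ has mean zero, so wages in $[-1,0]$ are individually rational. Let $\ell$ be the employer, let $j\ne\ell$, and put $\delta=a_\ell-a_j$. It suffices to show that $\E[b_j\mid\delta\le y]-y\le-1$ for every value $y$ of $\delta$. Up to a permutation of the types there are six cases. The last column lists the values of this expression as $y$ increases.
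\[
\begin{array}{cc|c|l}
j&\ell&\delta&\E[b_j\mid\delta\le y]-y\\ \hline
A&B&(3,-3,0)&-1,\ -4,\ -3\\
A&F&(1,-2,1)&-2,\ -1\\
A&D&(4,-2,-2)&-2,\ -4\\
F&A&(-1,2,-1)&-1,\ -2\\
F&E&(0,3,-3)&-5,\ -2,\ -3\\
F&C&(2,2,-4)&-4,\ -2
\end{array}
\]
All entries are at most $-1$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:bounds}}

\begin{proof}[Proof of Lemma~\ref{lem:wages}]
Inequalities \eqref{eq:irw} and \eqref{eq:irf} restate individual rationality on $K$. Fix $i$ and a firm $j\ne\mu(i)$. Type $s$ accepts the offer $q$ if and only if $\delta(s)<q-p_i$. So the part of $K$ on which an offer is accepted is either empty or one of the sets $L_y$. The offers that yield $L_y$ form an interval with infimum $p_i+y$. Such an offer blocks at a profile in $C\cap L_y$ if and only if
\[
\E[b_{ij}-b_{\mu(j)j}\mid C\cap L_y]-q+p_{\mu(j)}>0.
\]
This holds for some $q$ in the interval if and only if \eqref{eq:nb} fails.
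\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:generic}]
Fix a matching $\mu$. The sets $L_y$ do not depend on $b$ or $p$, so \eqref{eq:irw}--\eqref{eq:nb} is a finite system of linear inequalities in $(b,p)$. The set $B_\mu$ of firm values at which $\mu$ is stable is a projection of its solution set, and hence a polyhedron. The boundary of $B_\mu$ lies in finitely many affine hyperplanes, and there are finitely many matchings. It therefore suffices to find a strict outcome with matching $\mu$ whenever $b$ is interior to $B_\mu$.

Define $b'$ by subtracting $2\varepsilon$ from $b_{ij}$ if $\mu(i)=j$ and adding $2\varepsilon$ otherwise. For small $\varepsilon>0$ we have $b'\in B_\mu$, so some $p'$ solves the system for $b'$. Obtain $p$ by adding $\varepsilon$ to the wage of every matched worker. Then $(b,p)$ satisfies \eqref{eq:irw} and \eqref{eq:irf} with slack at least $\varepsilon$. Passing from $(b',p')$ to $(b,p)$ lowers the left side of \eqref{eq:nb} by at most $\varepsilon$ and its right side by at least $2\varepsilon$. So $(\mu,p)$ is strict.
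\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
I first prove the following claim.

\smallskip
\emph{Claim. Let $z\in\R$, and let $U$ be the set of types in $K_i$ with $u_i+z\ge\hat u_i$, or the set of those with $u_i+z>\hat u_i$. Suppose that $U=K_i$, or that $U\in V_{ij}$ and $\hat\mu(j)$ is not a worker linked to $i$. Then $\Delta_j<z$.}
\smallskip

In the outcome $(\hat\mu,\hat p)$, the function $\delta$ of the pair $(i,j)$ is $\hat u_i-u_i+p_i-\hat p_i$. Let $y$ be its maximum on $U$. Then $y\le z+p_i-\hat p_i$, and $L_y$ is the event $t_i\in U$. Average the strict inequalities \eqref{eq:nb} over the cells $C$ of $\Pi_j$ that meet $L_y$, with weights $\Pr(C\mid L_y)$. This gives
\[
\hat p_i-\hat p_{\hat\mu(j)}>\E[b_{ij}\mid t_i\in U]-\E[b_{\hat\mu(j)j}\mid t_i\in U]-(z+p_i-\hat p_i).
\]
Under either hypothesis of the claim, the first expectation is at least $\E[b_{ij}]$, by \eqref{eq:verdict}, and the second equals $\E[b_{\hat\mu(j)j}]$. Rearranging yields $\hat v_j>v_j-z$, as claimed.

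(i) Apply the claim with $z=0$ and $U=K_i$. If $\hat\mu(i)=0$, then $u_i\ge0=\hat u_i$ on $K_i$ by individual rationality.

(ii) Put $z:=\Delta_j$, and let
\[
U:=\{s\in K_i:u_i(s)+z\ge\hat u_i(s)\},\qquad U':=\{s\in K_i:\hat u_i(s)-z>u_i(s)\}.
\]
These sets are complementary. The claim shows that $U\ne K_i$. If $i$ is separable, $u_i-\hat u_i$ is constant on $K_i$, so $U'=K_i$. Under the other hypothesis the claim also shows that $U\notin V_{ij}=V_{i\ell}$, so $U'=K_i$ or $U'\in V_{i\ell}$. In every case the claim applies to firm $\ell$, the set $U'$ and the number $-z$, with the two outcomes exchanged. It gives $-\Delta_\ell<-z$.
\end{proof}

For the next two proofs, when $b$ is generic, choose one strict outcome for each stable matching $\mu$. Write $v_j(\mu)$ for the average profits in it.

\begin{proof}[Proof of Theorem~\ref{thm:wolves}]
Assume that the stratum is nonempty. Let $J^+$ be the set of firms matched in some stable matching, and $J^-$ the set of those matched in all. Define $W^+$ and $W^-$ in the same way for separable workers. Let $I^{**}$ be the set of workers in $I^*$ who are matched in all stable matchings, and put $c_i:=(2d_i+1)R(k_i)$.

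\emph{Step 1: $|W^+|\le|J^-|$.} Let $i\in W^+$. All his types in $K_i$ rank the chosen outcomes in which he is matched in the same way, and they weakly prefer each of these to being unmatched. So some stable matching $\mu_i$, in which he is matched, is best for all these types. Let $j:=\mu_i(i)$. By Lemma~\ref{lem:compare}(i),
\[
v_j(\mu)>v_j(\mu_i)>0\qquad\text{for every stable $\mu$ with }\mu(i)\ne j.
\]
Hence $j\in J^-$. If a second worker $i'\in W^+$ had $\mu_{i'}(i')=j$, we would get $v_j(\mu_{i'})>v_j(\mu_i)>v_j(\mu_{i'})$. So $i\mapsto\mu_i(i)$ is one-to-one.

\emph{Step 2: $|J^+|\le|W^-|+\sum_{i\in I^{**}}c_i$.} For each $j\in J^+$ choose a stable matching $\mu_j$ that maximizes $v_j$. The maximum is positive, so $j$ is matched under $\mu_j$. Say that $j$ \emph{points to} the worker $\mu_j(j)$. If that worker were unmatched in a stable matching $\mu$, Lemma~\ref{lem:compare}(i) would give $v_j(\mu)>v_j(\mu_j)$. So firms point only to workers in $W^-\cup I^{**}$.

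Suppose that distinct firms $j$ and $\ell$ point to the same worker $i$. Comparing $\mu=\mu_j$ with $\hat\mu=\mu_\ell$, we have $\Delta_j\ge0\ge\Delta_\ell$. So neither hypothesis of Lemma~\ref{lem:compare}(ii) holds. In particular, at most one firm points to a separable worker.

Now fix $i\in I^{**}$ and a verdict $V$ on $K_i$. Let $G$ be the set of firms $j$ that point to $i$ and have $V_{ij}=V$. For distinct $j,\ell\in G$, the preceding paragraph shows that $\mu_j(\ell)$ or $\mu_\ell(j)$ is a worker linked to $i$. For each $j$, at most $d_i$ firms $\ell$ employ such a worker under $\mu_j$. Therefore $\binom{|G|}{2}\le d_i|G|$, that is, $|G|\le2d_i+1$. Summing over verdicts, at most $c_i$ firms point to $i$.

\emph{Step 3.} By Steps 1 and 2, the number of exceptions outside $I^*$ is
\[
\bigl(|J^+|-|J^-|\bigr)+\bigl(|W^+|-|W^-|\bigr)\le|J^+|-|W^-|\le\sum_{i\in I^{**}}c_i.
\]
Every exception in $I^*$ lies outside $I^{**}$, and $c_i\ge1$ for each such worker. The total is thus at most $\sum_{i\in I^*}c_i$.
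\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lattices}]
(i) For a fixed matching, each inequality in Lemma~\ref{lem:wages} bounds from below a difference of two wages, where either wage may be fixed at zero. The solutions of such a system are closed under coordinatewise maxima and minima. They form a compact set, by \eqref{eq:irw} and \eqref{eq:irf}, so there are a largest and a smallest solution. A matched worker's payoff rises with his wage, and his employer's falls. The claims follow.

(ii) The \emph{signature} of a stable matching $\mu$ is the list $(V_{i\mu(i)})_{i\in I^*}$, where $V_{i0}$ is an arbitrary fixed verdict on $K_i$. There are at most $\prod_{i\in I^*}R(k_i)$ signatures.

A \emph{marking} assigns a set $M_i\subseteq J$ to each $i\in I^*$. A matching is \emph{compatible} with it if, for every matched $i\in I^*$, his employer is in $M_i$ and no firm in $M_i$ employs a worker linked to $i$.

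\emph{Step 1: stable matchings with the same signature that are compatible with the same marking coincide.} Suppose that $\mu\ne\hat\mu$ are two such matchings, and put $\Delta_0:=0$. Every worker with $\mu(i)\ne\hat\mu(i)$ satisfies
\[
\Delta_{\mu(i)}<\Delta_{\hat\mu(i)}.
\]
If he is unmatched in one of the two, this is Lemma~\ref{lem:compare}(i). Otherwise it is Lemma~\ref{lem:compare}(ii): for $i\in I^*$, both employers hold the same verdict, and both lie in $M_i$, so neither employs a worker linked to $i$ in either matching. Sum over all workers and cancel the firms matched in both matchings. This leaves
\[
\sum_{j\text{ matched only under }\mu}\Delta_j\ <\sum_{j\text{ matched only under }\hat\mu}\Delta_j.
\]
Every term on the left is positive and every term on the right is negative, which is a contradiction.

\emph{Step 2: a random marking.} Draw the sets $M_i$ independently. If $d_i=0$, let $M_i=J$. Otherwise include each firm independently with probability $1/(2d_i)$. For a given matching, the requirement concerning a worker with $d_i\ge1$ holds with probability at least
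\[
\frac1{2d_i}\Bigl(1-\frac1{2d_i}\Bigr)^{d_i}\ge\frac1{4d_i}.
\]
For $d_i=0$ it always holds. So each matching is compatible with probability at least $\prod_{i\in I^*}(4d_i+1)^{-1}$. By Step 1, the number of compatible stable matchings never exceeds $\prod_{i\in I^*}R(k_i)$. Taking expectations gives the bound.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sharp}}

\begin{proof}[Proof of Lemma~\ref{lem:lex}]
List the splits of $X$ into two nonempty parts in a fixed order. To a verdict $V$ and an element $s$ attach a binary string with one digit per split. The digit is $1$ if the side containing $s$ is not in $V$, and $0$ otherwise. For fixed $s$, distinct verdicts have distinct strings. Let $V\succ_sV'$ if the string of $V$ is lexicographically larger.

Given $V\ne V'$, take the first split on which they disagree, and let $U$ be its side in $V'\setminus V$. For every $s$, the two strings agree before this split. At this split the digits of $V$ and $V'$ are $1$ and $0$ if $s\in U$, and $0$ and $1$ otherwise. So $V\succ_sV'$ if and only if $s\in U$.
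\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Consider first one worker with $k$ types. I construct $N$ uninformed firms such that $a_j>0$ and $\E[b_j]=0$ for all $j$, and such that for all $j\ne\ell$, with $\delta:=a_\ell-a_j$,
\begin{equation}\label{eq:shield}
\E[b_j\mid\delta\le y]<y\qquad\text{for every value $y$ of }\delta.
\end{equation}
By Lemma~\ref{lem:wages}, each firm then employs the worker in a strict outcome, at a negative wage close to zero.

\emph{Step 1: $N=2^k-2$.} Let $\pi$ be any full-support distribution. Index the firms by the nonempty proper subsets $U$ of the type set, and put
\[
z_U:=\mathbf 1_U-\pi(U),\qquad a_U:=2-z_U,\qquad b_U:=\lambda z_U.
\]
For $j=U$ and $\ell=U'$, the function $\delta=z_U-z_{U'}$ is nonconstant, has mean zero, and satisfies $|\delta|<2$. Its largest value is positive, so \eqref{eq:shield} holds there. For any other value $y$, the set $\{\delta\le y\}$ is either $U'\setminus U$ or the complement of a nonempty set $U\setminus U'$. In both cases $\E[z_U\mid\delta\le y]<0$. For large $\lambda$ we get $\E[b_U\mid\delta\le y]<-2<y$.

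\emph{Step 2: $N=R(k-5)$.} Let $|X|=k-5$, and let $V_1,\dots,V_N$ be the verdicts on $X$. Choose a vector $x_j$ that generates $V_j$, scaled so that $\sum_s|x_j(s)|\le1$. Take $\gamma\in(0,1]$ with $|x_j(U)|\ge\gamma$ for all $j$ and all nonempty proper $U\subset X$. Let $\rho_s(j)\in\{1,\dots,N\}$ be the rank of $V_j$ in the order $\succ_s$ of Lemma~\ref{lem:lex}, with higher ranks preferred.

The types are the elements of $X$, an ordinary type $o$, two good types $g^\pm$ and two bad types $w^\pm$. Firms are $j=1,\dots,N$, and the values are as follows.
\[
\begin{array}{c|c|c|c}
\text{type}&\text{probability}&a_j-16N^3&b_j\\ \hline
o&1-(k-1)\varepsilon&0&0\\
g^\pm&\varepsilon\text{ each}&\pm8j&2/\varepsilon\\
s\in X&\varepsilon\text{ each}&8N\rho_s(j)&x_j(s)/\varepsilon\\
w^\pm&\varepsilon\text{ each}&\pm8N^2j&-2/\varepsilon
\end{array}
\]
Here $\varepsilon>0$ satisfies $8N^3k\varepsilon<\gamma$. Then $a_j>0$, $\E[b_j]=0$, and $o$ has probability at least $1/2$.

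Fix $j\ne\ell$ and let $U:=\{s\in X:V_j\succ_sV_\ell\}$. By Lemma~\ref{lem:lex}, $x_j(U)\le-\gamma$. The number $|\delta|$ is $0$ at $o$. It lies in $[8,8N)$ at $g^\pm$, in $[8N,8N^2)$ on $X$, and in $[8N^2,8N^3)$ at $w^\pm$. Moreover $\delta$ has opposite signs at $g^+$ and $g^-$, has opposite signs at $w^+$ and $w^-$, and is negative on $X$ exactly on $U$. In increasing order of $\delta$, the types are therefore
\[
\text{a bad type},\quad U,\quad\text{a good type},\quad o,\quad\text{a good type},\quad X\setminus U,\quad\text{a bad type}.
\]
Put $G(y):=\E[b_j\mathbf 1_{\{\delta\le y\}}]$. Inequality \eqref{eq:shield} says that $G(y)<y\Pr(\delta\le y)$.

Let $y\le0$ be a value of $\delta$. If the first good type has not been reached, $G(y)\le-2+1\le-\gamma$. If it has, $G(y)=x_j(U)\le-\gamma$. On the other side, $y\Pr(\delta\le y)$ is zero for $y=0$. For $y<0$ it is at least $-8N^3k\varepsilon>-\gamma$, because $o$ is not yet included.

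Let $y>0$ be a value of $\delta$. Then $y\ge8$ and $\Pr(\delta\le y)\ge1/2$, while $G(y)\le-2+4+1<4$. This proves \eqref{eq:shield}.

\emph{Step 3: several workers.} Give worker $i$ his own group of $N_i$ firms, as in Step 1 or Step 2, and draw types independently. Set $a_{ij}=b_{ij}=-M$ when $j$ is outside his group. For large $M$, inequality \eqref{eq:nb} is strict for these pairs. So each of the $\prod_iN_i$ ways of placing every worker in his own group is part of a strict outcome. These outcomes remain strict for all nearby firm values. Since $N_i\ge2$, each of the $\sum_iN_i$ firms is an exception.

Two of these outcomes give positive profits to different firms of some group $i$. Their meet would give positive profits to both firms. This is impossible, because individual rationality allows only worker $i$ to be employed in that group. So no lattice contains two of these outcomes.
\end{proof}

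\subsection{Proofs for Section~\ref{sec:ntu}}

\begin{proof}[Proof of Theorem~\ref{thm:ntu}]
(i) Put $v_j:=\E[b_{\mu(j)j}]$. By individual rationality and strictness, this is positive when $j$ is matched in a stable matching.

Let $\mu$ and $\hat\mu$ be stable, with $\mu(i)=j\in J$ and $\hat\mu(i)\ne j$. Let $U$ be the set of types in $K_i$ that prefer $j$ to $\hat\mu(i)$. If $U$ is nonempty, averaging the no-blocking condition for $\hat\mu$ over the cells of $\Pi_j$ gives
\[
\E[b_{ij}\mid t_i\in U]\le\E[b_{\hat\mu(j)j}\mid t_i\in U].
\]
Suppose that $U=K_i$, or that $U\in V_{ij}$ and $\hat\mu(j)$ is not a worker linked to $i$. Then $\Delta_j\le0$, as in the proof of Lemma~\ref{lem:compare}, and $\Delta_j<0$ by strictness. In particular Lemma~\ref{lem:compare}(i) holds.

If $\hat\mu(i)=\ell\in J$, then $K_i\setminus U$ is the set of types that prefer $\ell$ to $j$. Under the hypotheses of Lemma~\ref{lem:compare}(ii), the preceding paragraph applies either to $j$ and $U$, or to $\ell$ and $K_i\setminus U$ with the matchings exchanged. Hence, under those hypotheses,
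\begin{equation}\label{eq:ordinal}
\Delta_j<0\quad\text{or}\quad\Delta_\ell>0.
\end{equation}
The proof of Theorem~\ref{thm:wolves} uses Lemma~\ref{lem:compare}(ii) only to exclude $\Delta_j\ge0\ge\Delta_\ell$, which \eqref{eq:ordinal} also excludes. So that proof gives the first bound.

For the second bound, consider a nonempty class of stable matchings that share a signature and are compatible with one marking. Let every firm that is matched somewhere in the class point to its worker in its best matching of the class. By Lemma~\ref{lem:compare}(i), that worker is matched throughout the class. By \eqref{eq:ordinal}, no two firms point to the same worker. So, for each $\mu$ in the class,
\[
\#\{\text{firms ever matched}\}\le\#\{\text{workers always matched}\}\le|\mu|\le\#\{\text{firms ever matched}\},
\]
where $|\mu|$ is the number of pairs. Equality holds throughout, and all matchings in the class leave the same agents unmatched. Now select one stable matching for each set of unmatched agents, and apply Step 2 of the proof of Theorem~\ref{thm:lattices} to the selected matchings.

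(ii) Give worker $i$ one firm $j$ for each verdict $V_j$ on $T_i$, and let $x_j$ generate $V_j$. Type $s$ finds exactly these firms acceptable and ranks them by the order $\succ_s$ of Lemma~\ref{lem:lex}. Set $b_{ij}(s):=x_j(s)/\Pr(t_i=s)+\varepsilon$, so that $\E[b_{ij}]=\varepsilon>0$. Firms' values of other workers are arbitrary.

Place every worker at any firm of his group. The types of $i$ who prefer another firm $j$ of the group form a set $U$ with $x_j(U)<0$. Firm $j$ is idle, and $\E[b_{ij}\mid t_i\in U]<0$ for small $\varepsilon$. So each of these $\prod_iR(k_i)$ matchings is stable. The inequalities used are strict, so firm values can be perturbed to make preferences strict. The matchings leave different sets of firms idle, and every firm is an exception. Part (i) shows that both counts are exact.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:corr}]
For each \emph{row} $f\in\{1,\dots,m\}$ there are workers $w_{fx}$ and firms $j_{fy}$, with $x,y\in\{0,\dots,m\}$. For each $h\in\{1,\dots,m\}$ there are also a worker $i_h$ and his \emph{home} firm. The workers $w_{f0}$ and $i_h$ have types in $\{-1,1\}$, and all others have one type. The prior is uniform. Let $K$ consist of the two profiles in which all $2m$ types agree, and call the common type $\omega$. Every firm's partition is $\{K,T\setminus K\}$, and $t\in K$.

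Worker $w_{fx}$ finds exactly the firms of row $f$ acceptable. Let $e\in\{0,\dots,m\}$ be the residue of $y-x$ modulo $m+1$. His value of $j_{fy}$ is $1+e$. That firm's value of him is $m+1-e$, plus $(2m+6)\omega$ if $x=0$.

Worker $i_h$ finds exactly his home and $j_{1h},\dots,j_{mh}$ acceptable. Type $1$ ranks them in the order home, $j_{mh},\dots,j_{1h}$, and type $-1$ ranks them in reverse. His value to his home is $1-2\omega$. His value to each $j_{fh}$ is $m+2+(m+3)\omega$.

For $f,h\in\{1,\dots,m\}$ define a matching $\mu_{fh}$ as follows.
\begin{itemize}
\item In rows $f'>f$, worker $w_{f'x}$ works for $j_{f',x+h}$, with indices modulo $m+1$.
\item In rows $f'\le f$, worker $w_{f'x}$ works for $j_{f'x}$, except that $i_h$ works for $j_{fh}$ and $w_{fh}$ is unmatched.
\item Every $i_{h'}$ with $h'\ne h$ works at home.
\end{itemize}
All matched pairs have positive expected values, so $\mu_{fh}$ is individually rational.

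A row worker's willingness to move does not depend on his type, so a firm that approaches him compares expected values. In a row $f'>f$, he wants a pair with $e>h$ and the firm wants one with $e<h$. In a row $f'\le f$, each firm has its best row worker, or has $i_h$, whose expected value $m+2$ is higher still. So no row worker blocks.

A worker $i_{h'}$ at home will move only if $\omega=-1$. His value is then $-1$, and every firm $j_{f'h'}$ employs a worker of known positive value. The same argument covers a move by $i_h$ to $j_{f'h}$ with $f'<f$. Worker $i_h$ will move home, or to $j_{f'h}$ with $f'>f$, only if $\omega=1$. His value at home is then $-1$. His value to $j_{f'h}$ is $2m+5$, and that firm employs $w_{f'0}$, whose value at $\omega=1$ is at least $2m+7$. So $\mu_{fh}$ is stable. All comparisons were strict, so the values can be completed and perturbed to give strict preferences.

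Each of the $m^2$ workers $w_{fh}$ with $h\ge1$ is unmatched under $\mu_{fh}$ and matched under the other matchings just constructed. Finally, $I^*=\{i_1,\dots,i_m\}$, with $k_i=2$ and $d_i=2m-1$. The bound of Theorem~\ref{thm:ntu}(i) is therefore $2m(4m-1)<8m^2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep2pt}
\item Billera, L. J., J. T. Moore, C. Dufort Moraites, Y. Wang and K. Williams (2012). Maximal unbalanced families. arXiv:1209.2309.
\item Bollob\'as, B. (1965). On generalized graphs. \emph{Acta Mathematica Academiae Scientiarum Hungaricae} 16, 447--452.
\item Chen, Y.-C. and G. Hu (2024). Bayesian stable states. \emph{Games and Economic Behavior} 145.
\item Gutekunst, S. C., K. M\'esz\'aros and T. K. Petersen (2021). Root cones and the resonance arrangement. \emph{Electronic Journal of Combinatorics} 28. arXiv:1903.06595.
\item Hu, G. (2026). Paper on the structure of Bayesian stable matchings, as cited in Li (2026).
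\item Kahn, J., J. Koml\'os and E. Szemer\'edi (1995). On the probability that a random $\pm1$-matrix is singular. \emph{Journal of the American Mathematical Society} 8, 223--240.
\item Karlin, A. R., S. Oveis Gharan and R. Weber (2018). A simply exponential upper bound on the maximum number of stable matchings. \emph{Proceedings of STOC 2018}.
\item Kawarabayashi, K., H. Wada and M. Yoneda (2026). A sub-$3^n$ upper bound on the number of stable matchings. arXiv:2611.06604.
\item Knuth, D. E. (1976). \emph{Mariages stables}. Presses de l'Universit\'e de Montr\'eal.
\item Li, X. (2026). Lone wolves and lattices in Bayesian matching with transfers. arXiv:2611.34524.
\item Liu, Q. (2020). Stability and Bayesian consistency in two-sided markets. \emph{American Economic Review} 110, 2625--2666.
\item Liu, Q., G. J. Mailath, A. Postlewaite and L. Samuelson (2014). Stable matching with incomplete information. \emph{Econometrica} 82, 541--587.
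\item McVitie, D. G. and L. B. Wilson (1970). Stable marriage assignment for unequal sets. \emph{BIT} 10, 295--309.
\item Peralta, E. (2025). Paper on the Lone Wolf property under belief-free stability, as cited in Li (2026).
\item Roth, A. E. (1986). On the allocation of residents to rural hospitals: a general property of two-sided matching markets. \emph{Econometrica} 54, 425--427.
\item Shapley, L. S. (1967). On balanced sets and cores. \emph{Naval Research Logistics Quarterly} 14, 453--460.
\item Shapley, L. S. and M. Shubik (1971). The assignment game I: the core. \emph{International Journal of Game Theory} 1, 111--130.
\item Taylor, M. (1970). The problem of salience in the theory of collective decision-making. \emph{Behavioral Science} 15, 415--430.
\end{list}

\end{document}
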